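# Solution paths of truncated fusion learning and their sharp separation thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated fusion learning clusters regression coefficients by following a path of local minimizers of a nonconvex pairwise penalty. For balanced clusters in fixed dimension, an oracle local minimizer is known to exist at separations just above $n^{-1/2}$. We ask how much separation the exact path, with one pair of clusters activated at a time, needs in order to find it. For smooth concave log-likelihoods, bounded heterogeneity covariates and the recommended tuning, we show that for large $n$ the path from zero is an agglomerative procedure with at most $n-1$ unpenalized refits. For Gaussian means it is average linkage. We then obtain two thresholds under Gaussian errors. For two parallel lines with a matched uniform design, fitted with subject-specific intercepts and slopes, the path misses the true partition at every separation $o(n^2)$ and finds it at every separation of larger order than $n^2$, although order $\sqrt{\log n}$ suffices for a median split. For finitely many balanced intercept clusters with independent Gaussian covariates, a path started at tuning level $n^{-c}$, $0<c\le 7/16$, passes from failure to success at $3\sqrt{2(1-c)\log n}$, strictly above the information limit $2\sqrt{2\log n}$. In a further example, membership depends on a covariate and the path fails at arbitrarily large separations.

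**Key words:** Fusion learning, Supervised clustering, Truncated $L_1$ penalty, Solution path, Average linkage, Exact recovery

## 1. Introduction

Supervised clustering looks for groups of subjects who respond to their covariates in the same way. A widely used approach gives every subject its own coefficient vector and penalizes all pairwise differences, so that coefficients fuse as the penalty grows. Li, Li, Zhang and Zheng (henceforth Li et al.) developed this approach for general likelihoods under the name truncated fusion learning (TRUE). They use a truncated $L_1$ penalty and trace its solution path through a sequence of convex subproblems.

Their theory shows that the oracle estimator, which knows the true clusters, is a local minimizer of the objective. For balanced clusters in fixed dimension, this requires only a separation $d_n\gg n^{-1/2}$ between the cluster coefficients. However, the objective has many local minimizers, and existence does not tell us whether the path visits the right one. In this paper we identify the path and determine how much separation it needs.

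### 1.1. Main contributions

First, we describe the exact path. Under a smoothness condition, and with the recommended constant ratio between the two tuning parameters, the path from zero never splits a cluster and never shrinks an estimate. It repeatedly merges the two clusters with the closest coefficients and refits by maximum likelihood (Theorem 1). For Gaussian means this is average linkage, so the whole path costs $O(n\log n)$ operations.

Second, we show that one heterogeneous slope can raise the required separation to order $n^2$ (Theorem 2). The example consists of two parallel lines with Gaussian errors and a matched uniform design. Two subjects with almost the same covariate value fuse early, and their fit is the very steep line through their two observations. Since the penalty is truncated, nothing pulls this fit back. We prove that such a pair is stranded at every separation $o(n^2)$, and that the path succeeds when $d_n\gg n^2$.

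Third, we find sharp constants for clustered Gaussian intercepts when the path starts inside the tuning range of the existing theory (Theorem 3). A path started at $n^{-c}$, $0<c\le7/16$, has threshold $3\sqrt{2(1-c)\log n}$. A path started at a small constant attains the information limit $2\sqrt{2\log n}$. We also compute the limiting recovery probability for starts of order $(\log n)^{-1/2}$, where the behavior changes. Finally, Proposition 1 gives an example with covariate-dependent membership in which no lower bound on the separation guarantees recovery.

These results concern the exact path defined in Section 2.2, which is the object that the stagewise algorithm is designed to approximate. We do not analyze its iterates at a finite step size. The secondary clustering that Li et al. apply afterwards is covered only in Proposition 1.

### 1.2. Literature review

**Nonconvex fusion.** Truncated pairwise penalties were used for grouping by Shen and Huang (2010) and for clustering by Pan et al. (2013). Marchetti and Zhou (2014) designed a merging path algorithm for a concave penalty. Ma and Huang (2017) and Ma et al. (2020) proved that the oracle estimator is a local minimizer for concave fusion of intercepts and slopes. Li et al. give a likelihood version, together with a theorem on refined computable local minimizers that places conditions on the computed output. We know of no earlier matching upper and lower recovery thresholds for a nonconvex fusion path.

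**Fusion paths and hierarchical clustering.** For convex penalties, conditions that exclude splits were given by Hocking et al. (2011), Chiquet et al. (2017), and Chi and Steinerberger (2019). Tan and Witten (2015) related convex clustering to single linkage, and Radchenko and Mukherjee (2017) studied the large-sample behavior of the $L_1$ path. Our verification that a cluster stays fused uses the complete-graph certificate familiar from Panahi et al. (2017). Convex fusion on neighborhood graphs, which occurs in our first step, was studied by Dunlap and Mourrat (2022).

**Recovery limits.** For two Gaussian clusters of unit variance in fixed dimension, the minimax threshold for exact recovery is $2\sqrt{2\log n}$; see Ndaoud (2022). We use this only as a benchmark. The infinite product in Theorem 3 comes from the law of the largest Gaussian spacing, studied by Deheuvels (1985).

### 1.3. Organization

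Section 2 defines the model and the path. Section 3 reduces the path to an agglomerative algorithm, and Section 4 states the separation thresholds. Section 5 discusses what remains open. All proofs are in the Supplementary Material.

**Notations.** We write $L=\sqrt{2\log n}$ and use $\|\cdot\|$ for the Euclidean norm. The standard normal density and distribution function are $\phi$ and $\Phi$. We write $u_n\gg v_n$ if $v_n/u_n\to0$, and $u_n\asymp v_n$ if the ratio is bounded away from zero and infinity. The letter $A$ denotes a positive constant that may change from line to line. "With probability tending to one" is abbreviated to w.h.p.

## 2. Supervised clustering along the truncated fusion path

### 2.1. Problem setup

Subject $i$ has a response $y_i$, baseline covariates $x_i\in\mathbb R^p$, and heterogeneity covariates $z_i\in\mathbb R^q$ whose first entry is 1. Its likelihood depends on the linear predictor
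$$\theta_i=x_i^\top\beta+z_i^\top\gamma_i .$$
The true partition is $\mathcal G=\{\mathcal G_1,\dots,\mathcal G_K\}$, with $\gamma_i^*=\alpha_k$ for $i\in\mathcal G_k$. The cluster sizes are $N_k$, and the separation is $d_n=\min_{k\ne l}\|\alpha_k-\alpha_l\|$. A set of subjects is *pure* if it lies within one true cluster, and *mixed* otherwise. A partition is pure if all its parts are.

Let $f_i$ be the negative log-likelihood of subject $i$, shifted to have minimum zero. In the Gaussian model, $y_i=\theta_i^*+\varepsilon_i$ with independent standard normal errors, and $f_i(\theta)=(y_i-\theta)^2/2$. The TRUE objective is
$$Q_\lambda(\beta,\gamma)=\frac1n\sum_{i=1}^n f_i(\theta_i)+\lambda\sum_{i<j}\min\{\|\gamma_i-\gamma_j\|,\kappa\},\qquad \kappa=a\lambda. \tag{1}$$
Here $a>1$ is a constant, for which Li et al. suggest $a=3$.

### 2.2. The exact solution path

For a set $S$ of *active* pairs, consider the convex subproblem
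$$Q_{\lambda,S}(\beta,\gamma)=\frac1n\sum_{i=1}^n f_i(\theta_i)+\lambda\sum_{(i,j)\in S}\|\gamma_i-\gamma_j\|. \tag{2}$$
Suppose that all active pairs are closer than $\kappa$ and all other pairs are farther apart than $\kappa$. Then (1) and (2) differ locally by a constant. Li et al. (Section 3.1) therefore trace a path by solving (2) and updating $S$.

The initial point $(\beta^{(0)},\gamma^{(0)})$ is the limit of their ridge initialization. Among the maximizers of the likelihood, it minimizes $\sum_{i<j}\|\gamma_i-\gamma_j\|^2$. A *block* is a connected component of the graph of active pairs with equal coefficients. All pairs inside a block count as active.

The *exact path from* $\lambda_0\ge0$ is defined as follows.

1. Set $\lambda=\lambda_0$. Activate all pairs whose initial values are within $\kappa_0=a\lambda_0$, and minimize (2).
2. Drop any active pair that is farther apart than $\kappa$. If some inactive pair is within $\kappa$, take a closest such pair and activate all pairs between its two blocks. After each change, minimize (2) again.
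3. When $S$ needs no change, increase $\lambda$ and follow the minimizer of (2) until it does. Then return to Step 2.

Step 2 follows the proof of Theorem 1 of Li et al., where the active set changes by one pair at a time; we treat fused subjects as a unit. Ties between pairs are broken by a fixed ordering. If (2) has several minimizers, we take one whose $\gamma$ is nearest to the current value.

We say that the path *recovers* $\mathcal G$ if its blocks equal the true clusters at some stage. If it does not, no rule for choosing $\lambda$ can return the true partition from the path.

## 3. An agglomerative algorithm for the exact path

For a partition $\mathcal P$, let $F(\mathcal P)$ be the minimum of $\sum_i f_i(\theta_i)$ over all $(\beta,\gamma)$ with $\gamma$ constant on the parts of $\mathcal P$. We call a minimizer a *restricted fit*.

**Algorithm 1** (Agglomerative form of TRUE)

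1. Start from a partition $\mathcal P_0$, a restricted fit, and $\lambda=\lambda_0$.
2. Find two blocks with the closest coefficients. If their distance exceeds $a\lambda$, increase $\lambda$ until the two are equal.
3. Merge these blocks and compute the restricted fit for the new partition.
4. Repeat from Step 2 until one block remains.

**ASSUMPTION 1.** *Each $f_i$ is strictly convex, attains its minimum, and has an $H$-Lipschitz derivative. Moreover, $\max_i\|z_i\|\le M$ and $n\ge2a^2H^2M^4\log_2 n$.*

**THEOREM 1.** *(Structure of the exact path) Suppose Assumption 1 holds. Suppose also that either $\lambda_0=0$, or Step 1 of the path returns a restricted fit for its block partition $\mathcal P_0$, with no active pair between different blocks and*
$$4HM^2F(\mathcal P_0)<n^2\lambda_0^2 .$$
*Then no pair is ever dropped, no block ever splits, and the exact path is the one produced by Algorithm 1. It has at most $n-1$ merges. Between merges it is constant, equals a restricted fit, and is a local minimizer of (1).*

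No condition is placed on the baseline covariates or on the true parameters. The reason is one of scale. The loss is divided by $n$, so an active pair exerts a pull of $n\lambda$ across a distance of at most $a\lambda$, and fusion is immediate. In particular, a mixed merge can never be undone, and a path that recovers $\mathcal G$ returns the oracle estimator.

**COROLLARY 1.** *(Average linkage) In the Gaussian model with $p=0$, $q=1$ and $n\ge2a^2\log_2n$, the exact path from zero at level $\lambda$ is the average-linkage dendrogram of the responses cut at height $a\lambda$. The whole path can be computed in $O(n\log n)$ operations.*

For $a=3$, the condition holds for all $n\ge128$.

## 4. Asymptotic properties of the path

### 4.1. Technical assumptions

Throughout this section the model is Gaussian, the errors are independent of the design and the labels, and $a$ is fixed. Assumption 1 then holds for large $n$ in each of the following settings.

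**ASSUMPTION 2.** *(One heterogeneous slope) We have $p=0$ and $z_i=(1,t_i)^\top$. The subjects form $n/2$ matched pairs. The members of a pair share a covariate value, and these $n/2$ values are independent and uniform on $[-1/2,1/2]$. An independent fair coin assigns one member of each pair to $\mathcal G_+$ and the other to $\mathcal G_-$. The cluster coefficients are $\alpha_\pm=(\pm d_n/2,0)^\top$.*

This setting is favorable to clustering. The lines never cross, and the clusters have equal sizes and identical covariates. Splitting the responses at their median recovers $\mathcal G$ w.h.p. when $d_n\ge(2+\eta)L$ for a fixed $\eta>0$.

**ASSUMPTION 3.** *(Clustered intercepts) We have $q=1$, and $p\ge0$ and $K\ge2$ are fixed. The partition is nonrandom, with $N_k/n\to\pi_k>0$, and the $x_i$ are independent $N(0,I_p)$. Consecutive intercepts satisfy $\alpha_{k+1}-\alpha_k=\delta_kL$ for fixed $\delta_k>2$. The path starts from $\lambda_0$, where*
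$$\kappa_0=a\lambda_0=n^{-c+o(1)}\le1,\qquad 0\le c<1/2 .$$

We put $\delta=\min_k\delta_k$ and $\rho=\sqrt{1-c}$. The condition $\delta>2$ places the problem above the information limit. The condition $c<1/2$ places $\lambda_0$ in the range $\lambda\gg n^{-1/2}$ used in Theorem 2 of Li et al.

### 4.2. Theoretical results

**THEOREM 2.** *(Quadratic threshold with a heterogeneous slope) Under Assumption 2, the exact path from zero satisfies*
$$\mathbb P(\text{the path recovers }\mathcal G)\longrightarrow\begin{cases}0,& d_n/n^2\to0,\\ 1,& d_n/n^2\to\infty.\end{cases}$$

Three scales therefore arise in one model. An oracle local minimizer exists above $n^{-1/2}$, the clusters can be recovered at order $\sqrt{\log n}$, and the path finds them only from order $n^2$. The theorem also holds if nonunique fits are resolved by minimum norm, as in the Moore–Penrose formula of Li et al. That is the case $g=0$ of the proof.

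The main difficulty in the lower bound is that a refit can move a block far from both of its parents, so the intermediate partitions are hard to track. We avoid tracking them. Any run creates only $O(n)$ blocks, and an area bound shows that a suitably chosen pair avoids all of their fitted values, both before and after it fuses.

For the intercept model, define
$$\Psi(\nu)=\prod_{j\ge1}(1-e^{-j\nu}),\qquad \Psi(0)=0,\quad\Psi(\infty)=1 .$$

**THEOREM 3.** *(Sharp thresholds for clustered intercepts) Suppose Assumption 3 holds.*

*(1) Let $0<c<1/2$. The recovery probability tends to 0 if $\delta<3\rho$, and tends to 1 if $\delta>\max\{3\rho,\,3-\rho\}$. In particular, for $c\le7/16$ the threshold is $d_n=3\sqrt{2(1-c)\log n}$.*

*(2) Let $c=0$ and $\kappa_0L\to\nu\in[0,\infty]$. Suppose no $\delta_k$ equals 3, and let $J$ be the number of $k$ with $\delta_k<3$. Then the recovery probability tends to*
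$$\left[1-\{1-\Psi(\nu)\}^2\right]^J ,$$
*which is read as 1 when $J=0$.*

Since $3\rho>2$, every start in part (1) needs more separation than the information limit. In part (2), the threshold is $3L$ when $\nu=0$, whereas the path succeeds for every $\delta>2$ when $\nu=\infty$. Starting the path earlier can thus make it worse.

The factor 3 has a simple source. The first step fuses the center of each cluster and leaves a fringe on each side, at distance about $\rho L$. Two facing fringes are about $d_n-2\rho L$ apart. They merge with each other before rejoining their own clusters when this is less than $\rho L$.

In both theorems, membership carries no information about the covariates. The next example shows what can happen otherwise.

**PROPOSITION 1.** *(Failure at arbitrarily large separation) Let $n=2m$, $p=q=1$, $x_i=(i-m-1/2)/m$, and $\gamma_i^*=\operatorname{sign}(x_i)\,d_n/2$. If $d_n\gg nL$, then w.h.p. the initial values of the two clusters interleave, and the first merge of the exact path from zero is mixed.*

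Here secondary clustering of the fitted values does not help. Before the first merge, no division of those values into two intervals gives $\mathcal G$. After it, no coarsening of the blocks does.

## 5. Discussion

Under the conditions of Theorem 1, the truncated penalty decides only which blocks merge next. This gives a finite exact algorithm, and it also explains the lower bounds: small blocks are fitted without regularization, and mixed merges are permanent. In the examples above, a recovery guarantee at smaller separation would have to come from a change to the path or from the secondary clustering.

Some cases remain open. The bounds in Theorem 3 do not meet for $7/16<c<1/2$. We have not determined the threshold for the intercept model started from zero, which for $p=0$ is the threshold of average linkage. It would also be of interest to find the exponent that replaces 2 in Theorem 2 when $q\ge3$.

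## References

Chi EC, Steinerberger S (2019) Recovering trees with convex clustering. *SIAM J. Math. Data Sci.* 1(3):383–407.

Chiquet J, Gutierrez P, Rigaill G (2017) Fast tree inference with weighted fusion penalties. *J. Comput. Graph. Stat.* 26(1):205–216.

Deheuvels P (1985) The limiting behaviour of the maximal spacing generated by an i.i.d. sequence of Gaussian random variables. *J. Appl. Probab.* 22(4):816–827.

Dunlap A, Mourrat JC (2022) Local versions of sum-of-norms clustering. *SIAM J. Math. Data Sci.* 4(4):1250–1271.

Hocking TD, Joulin A, Bach F, Vert JP (2011) Clusterpath: an algorithm for clustering using convex fusion penalties. *ICML*.

Li L, Li Y, Zhang J, Zheng Z. Truncated fusion learning on supervised clustering and its fast stagewise algorithm. Manuscript submitted to *INFORMS J. Comput.*

Ma S, Huang J (2017) A concave pairwise fusion approach to subgroup analysis. *J. Am. Stat. Assoc.* 112(517):410–423.

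Ma S, Huang J, Zhang Z, Liu M (2020) Exploration of heterogeneous treatment effects via concave fusion. *Int. J. Biostat.* 16(1):1–26.

Marchetti Y, Zhou Q (2014) Solution path clustering with adaptive concave penalty. *Electron. J. Stat.* 8(1):1569–1603.

Ndaoud M (2022) Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Stat.* 50(4):2096–2126.

Pan W, Shen X, Liu B (2013) Cluster analysis: unsupervised learning via supervised learning with a non-convex penalty. *J. Mach. Learn. Res.* 14:1865–1889.

Panahi A, Dubhashi D, Johansson FD, Bhattacharyya C (2017) Clustering by sum of norms: stochastic incremental algorithm, convergence and cluster recovery. *ICML*.

Radchenko P, Mukherjee G (2017) Convex clustering via $\ell_1$ fusion penalization. *J. R. Stat. Soc. Series B* 79(5):1527–1546.

Shen X, Huang HC (2010) Grouping pursuit through a regularization solution surface. *J. Am. Stat. Assoc.* 105(490):727–739.

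Tan KM, Witten D (2015) Statistical properties of convex clustering. *Electron. J. Stat.* 9(2):2324–2347.

Weissman I (1978) Estimation of parameters and large quantiles based on the $k$ largest observations. *J. Am. Stat. Assoc.* 73(364):812–815.

# Supplementary Material

Section A states four lemmas and proves the main results. Section B proves the lemmas. We write $d=d_n$.

## A. Proofs of main results

We begin with some facts about the model of Assumption 2. For $g\in\mathbb R^2$ and $z=(1,t)^\top$, let
$$T_g(t,y)=g+\frac{y-z^\top g}{\|z\|^2}\,z .$$
This is the coefficient vector nearest to $g$ that fits the observation $(t,y)$ exactly. Since $\sum_{i<j}\|\gamma_i-\gamma_j\|^2=n\min_g\sum_i\|\gamma_i-g\|^2$, the initial values are $\gamma_i^{(0)}=T_{\hat g}(t_i,y_i)$, where
$$\hat g=\Big(\sum_i\frac{z_iz_i^\top}{\|z_i\|^2}\Big)^{-1}\sum_i\frac{y_iz_i}{\|z_i\|^2}=\Big(\sum_i\frac{z_iz_i^\top}{\|z_i\|^2}\Big)^{-1}\sum_i\frac{\varepsilon_iz_i}{\|z_i\|^2}=O_P(n^{-1/2}). \tag{3}$$
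The second equality uses the matched design.

Because $p=0$, different blocks are fitted separately, and a singleton stays at its initial value. For $i\in\mathcal G_\pm$ and $\|g\|\le1$,
$$\|T_g(t_i,y_i)-\alpha_\pm\|\le d/2+1+|\varepsilon_i| . \tag{4}$$
For a pure pair, let $w_{ij}=(\varepsilon_j-\varepsilon_i)/(t_j-t_i)$. A block $C\subset\mathcal G_\pm$ with at least two members has the least squares fit $\alpha_\pm+\Delta_C$, where
$$\Delta_C=(\bar\varepsilon_C-s_C\bar t_C,\ s_C)^\top,\qquad s_C=\frac{\sum_{i<j\in C}(t_i-t_j)^2w_{ij}}{\sum_{i<j\in C}(t_i-t_j)^2}. \tag{5}$$
Thus $C$ contains a pair with $|w_{ij}|\ge|s_C|$. Since least squares is an orthogonal projection,
$$\sum_{i\in C}(z_i^\top\Delta_C)^2\le\sum_{i\in C}\varepsilon_i^2 . \tag{6}$$
Also $\mathbb P(|w_{ij}|\ge s)\le2\,\mathbb E|\varepsilon_i-\varepsilon_j|/s\le3/s$, so
$$\mathbb E\,\#\{\text{pure pairs with }|w_{ij}|\ge s\}\le n^2/s . \tag{7}$$

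In the next two lemmas, Assumption 2 holds, $1\ll d\ll n^2$, and we condition on the coins. Put
$$\omega=\min\{d,\,n^2/d\}^{1/10}\to\infty,\qquad\Lambda=\omega^2(d+\sqrt n).$$

**LEMMA 1.** *(Existence of a close pair) W.h.p., every pure partition of the sample, with its singletons at their initial values, has two blocks whose fits are within $\Lambda$ of each other.*

**LEMMA 2.** *(Existence of a stranded pair) Fix $g$ with $\|g\|\le1$. Run Algorithm 1 on $\mathcal G_+$ alone, starting from the singletons $T_g(t_i,y_i)$. With probability tending to one, uniformly in $g$, some merge occurs at a distance greater than $\Lambda$.*

In the next two lemmas, Assumption 3 holds, and $o(1)$ denotes terms that tend to zero in probability.

**LEMMA 3.** *(The first step) The following statements hold w.h.p.*

*(a) Step 1 returns the restricted fit for the partition $\mathcal P_0$ into connected components of the initial active graph. This partition is pure, and the hypotheses of Theorem 1 hold.*

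*(b) Each $\mathcal G_k$ consists of one central block, its core, together with an upper and a lower fringe, which are unions of blocks and may be empty. The errors in an upper fringe lie in $[\rho-o(1),1+o(1)]L$. If the fringe is nonempty, their mean is $(\rho+o(1))L$. The same holds for lower fringes with signs reversed. If $c>0$, all fringes are nonempty.*

*(c) Uniformly over pure coarsenings of $\mathcal P_0$, a block $C\subset\mathcal G_k$ has fit $\alpha_k+\bar\varepsilon_C+o(1)$. If $C$ contains the core, then $\bar\varepsilon_C=o(1)$.*

**LEMMA 4.** *(Empty fringes) If $c=0$ and $\kappa_0L\to\nu\in[0,\infty]$, then the events that the $2K$ fringes are empty are asymptotically independent, each with limiting probability $\Psi(\nu)$.*

### A.1. Proof of Theorem 1 and Corollary 1

**Step (i): a condition for complete fusion.** Let $S(\mathcal P)$ be the set of pairs inside the parts of $\mathcal P$. We claim that if
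$$2HM^2F(\mathcal P)<n^2\lambda^2, \tag{8}$$
then the minimizers of $Q_{\lambda,S(\mathcal P)}$ are exactly the restricted fits.

Take a restricted fit and put $u_i=f_i'(\hat\theta_i)$. Its first-order conditions are $\sum_iu_ix_i=0$ and $\sum_{i\in C}u_iz_i=0$ for every $C\in\mathcal P$. Since $f_i\ge0$ has an $H$-Lipschitz derivative, $u_i^2\le2Hf_i(\hat\theta_i)\le2HF(\mathcal P)$. By convexity, every $(\beta,\gamma)$ satisfies
$$\begin{aligned}\sum_if_i(\theta_i)-F(\mathcal P)&\ge\sum_iu_iz_i^\top\gamma_i=\sum_{C\in\mathcal P}\frac1{|C|}\sum_{i<j\in C}(u_iz_i-u_jz_j)^\top(\gamma_i-\gamma_j)\\&\ge-M\sqrt{2HF(\mathcal P)}\sum_{(i,j)\in S(\mathcal P)}\|\gamma_i-\gamma_j\| .\end{aligned}$$
The last step uses $|C|\ge2$ for every part that contributes. Under (8), it follows that $Q_{\lambda,S(\mathcal P)}\ge F(\mathcal P)/n$, with strict inequality unless $\gamma$ is constant on each part. This proves the claim.

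**Step (ii): the cost of merging.** Suppose two blocks $C,C'$ of a restricted fit are within $\kappa$ of each other, with $|C|\le|C'|$. Move the coefficient of $C$ to that of $C'$. The first-order change in the loss vanishes, so merging increases $F$ by at most $HM^2|C|\kappa^2/2$.

A subject belongs to the smaller block in at most $\log_2n$ merges, and $\kappa$ never decreases. Hence, at every stage with $\lambda>0$,
$$2HM^2F(\mathcal P)\le2HM^2F(\mathcal P_0)+a^2H^2M^4\lambda^2n\log_2n<n^2\lambda^2 .$$
When $\lambda_0=0$, we have used $F(\mathcal P_0)=0$.

Thus (8) holds after each activation and continues to hold as $\lambda$ grows. By induction, each activation fuses its two blocks completely, and the solution stays constant until the next activation. Active pairs have distance zero, so none is dropped. Between merges, different blocks are more than $\kappa$ apart. Then (1) and (2) agree locally up to a constant, and the current point is a local minimizer of (1). This proves Theorem 1.

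**Step (iii): Gaussian means.** Here $H=M=1$, and each block is fitted by its mean. By induction the blocks are intervals of the sorted sample. The distance between the means of two such blocks equals the average distance between their members, which is the average-linkage criterion. A merge can only increase the two neighboring gaps, so the merge heights are nondecreasing. Sorting the sample and keeping the adjacent gaps in a heap takes $O(n\log n)$ operations. ∎

### A.2. Proof of Theorem 2

**Part 1: $d\gg n^2$.** By (7), the maximum of $|w_{ij}|$ over pure pairs is $o_P(d)$. By (3) and (5), the fit of every block in $\mathcal G_\pm$ is therefore within $o_P(d)$ of the arc
$$\Gamma_\pm=\left\{\pm\frac d2\,\frac{(1,t)^\top}{1+t^2}:\ |t|\le\frac12\right\},$$
which contains $\alpha_\pm$. Each arc has diameter less than $0.42d$, and the two arcs are at least $0.8d$ apart. So w.h.p. the closest pair of blocks is pure whenever the partition is a proper refinement of $\mathcal G$. By Theorem 1, the path recovers $\mathcal G$.

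For $d=o(n^2)$, passing to subsequences leaves two cases.

**Part 2: $d$ is bounded.** The path has exactly one partition with two blocks, so it defines an estimator of the $n/2$ coins up to a global flip. Even with the parameters known, the best rule guesses each coin correctly with probability $\Phi(d/\sqrt2)$, independently across pairs. The recovery probability is thus at most $2\Phi(d/\sqrt2)^{n/2}\to0$.

**Part 3: $1\ll d\ll n^2$.** Condition on the coins. Let $U=(t_i,\varepsilon_i)_{i\in\mathcal G_+}$, and let $\mathcal B(U,g)$ be the event that the run in Lemma 2 has no merge at a distance greater than $\Lambda$.

Suppose the path recovers $\mathcal G$. All merges up to that point are pure, so on the event of Lemma 1 they occur at distances at most $\Lambda$. The merges inside $\mathcal G_+$ form exactly the run of Algorithm 1 on $\mathcal G_+$ alone. Hence $\mathcal B(U,\hat g)$ occurs.

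It remains to pass from a fixed $g$ to $\hat g$. Note that $U$ determines the whole design. W.h.p. the smallest eigenvalue of $\sum_{i\in\mathcal G_-}z_iz_i^\top/\|z_i\|^4$ is at least $n/A$. On this event, (3) shows that $\hat g$, given $U$, is Gaussian with covariance at least $I_2/(An)$. Its conditional density is therefore at most $An$. For every fixed $R$ and large $n$,
$$\mathbb P\{\mathcal B(U,\hat g)\}\le o(1)+\mathbb P(\|\hat g\|>R/\sqrt n)+AR^2\sup_{\|g\|\le1}\mathbb P\{\mathcal B(U,g)\}.$$
The last term tends to zero by Lemma 2. Letting $R\to\infty$ and using (3) completes the proof. ∎

### A.3. Proof of Theorem 3

Work on the event of Lemma 3, where the path follows Algorithm 1. The upper fringe of $\mathcal G_k$ and the lower fringe of $\mathcal G_{k+1}$ are said to *face* each other across gap $k$.

**Part 1: failure.** Suppose that $\delta_k<3\rho$ and that both fringes facing across gap $k$ are nonempty. Assume that the path recovers $\mathcal G$, so that all earlier merges are pure.

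Consider the first merge that joins a block in one of these two fringes to a block outside that fringe. The other block either contains the core or lies in the opposite fringe of the same cluster. By Lemma 3, the merge distance is at least $(\rho-o(1))L$.

Just before this merge, any two blocks from the two facing fringes are within $(\delta_k-2\rho+o(1))L$ of each other. This distance is smaller, which contradicts the choice of a closest pair.

**Part 2: success.** Suppose that $\delta>3-\rho$, and that for each $k$ either $\delta_k>3\rho$ or one of the two facing fringes is empty.

Two blocks in the same fringe are within $(1-\rho+o(1))L$ of each other. A block in a fringe is at least $(\rho-o(1))L$ from the blocks of its own cluster outside that fringe. Blocks in different clusters are at least $(\delta-2-o(1))L$ apart. Since $1-\rho<\min\{\rho,\delta-2\}$, the path first merges each nonempty fringe into a single block.

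From then on, each remaining fringe is $(\rho+o(1))L$ from the block containing its core, and about twice as far from the opposite fringe. Across gap $k$, all distances are at least $(\delta_k-2\rho-o(1))L$. If one facing fringe is empty, they are at least $(\delta_k-\rho-o(1))L$. In either permitted case, the coefficient of $L$ exceeds $\rho$. Hence every fringe joins its core before any mixed merge occurs, and the path recovers $\mathcal G$.

**Part 3: probabilities.** If $c>0$, all fringes are nonempty w.h.p., and Parts 1 and 2 give statement (1). The two bounds agree when $\rho\ge3/4$, that is, when $c\le7/16$.

If $c=0$, then $\rho=1$ and $\delta>3-\rho$. Up to an event of vanishing probability, recovery occurs exactly when each of the $J$ gaps with $\delta_k<3$ has at least one empty facing fringe. Lemma 4 gives statement (2). ∎

### A.4. Proof of Proposition 1

For $q=1$, the initial slope $\beta^{(0)}$ is the least squares slope with a common intercept, and $\gamma_i^{(0)}=y_i-x_i\beta^{(0)}$. Therefore, uniformly in $i$,
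$$\gamma_i^{(0)}=\operatorname{sign}(x_i)\frac d2-bx_i+O_P(L),\qquad b=\frac d2\,\frac{\sum_i|x_i|}{\sum_ix_i^2}=\Big(\frac34+o(1)\Big)d .$$
Without the error term, the values in the two clusters form arithmetic progressions with the same step $b/m$. Up to $o(d)$, their ranges are $[-d/4,d/2]$ and $[-d/2,d/4]$, which overlap.

Some mixed pair is thus within $b/(2m)$, while every pure pair is at least $b/m$ apart. Since $b/m\gg L$, w.h.p. the error term preserves both this comparison and the interleaving. Theorem 1 completes the proof. ∎

## B. Additional technical details

### B.1. Proof of Lemma 1

Work on the event that $\|\hat g\|\le1$, $\max_i|\varepsilon_i|\le2L$, and $\sum_{i\in\mathcal G_\pm}\varepsilon_i^2\le n$. Suppose that all fits of some pure partition are more than $\Lambda$ apart. We show that each true cluster has a block within $\Lambda/4$ of its true coefficient. These two blocks are then within $d+\Lambda/2<\Lambda$ of each other, a contradiction.

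Suppose $\mathcal G_+$ has no such block; the argument for $\mathcal G_-$ is the same. By (4), it has no singletons. By (5), $\|\Delta_C\|\le\frac32|s_C|+2L$, so each of its blocks satisfies $|s_C|\ge\Lambda/10$ and $\|\Delta_C\|\le2|s_C|$. Packing discs in the plane gives
$$\#\{C\subset\mathcal G_+:\ |s_C|\le s\}\le A(s/\Lambda)^2\qquad(s\ge\Lambda/10). \tag{9}$$

Summing (6) over these blocks shows that at least $n/4$ members of $\mathcal G_+$ satisfy $|z_i^\top\Delta_C|\le2$ for their own block $C$. For each $C$, this condition confines $t_i$ to an interval of length $4/|s_C|$. Divide $[-1/2,1/2]$ into $n$ equal cells. The number of cells that meet these intervals is at most
$$\sum_C\left(\frac{4n}{|s_C|}+2\right).$$

Each block with $|s_C|>\omega n$ contains a pair with $|w_{ij}|>\omega n$. By (7), these blocks contribute $O_P(n/\omega)$. By (9) and summation over dyadic ranges of $|s_C|$, the other blocks contribute at most $A\omega^2n^2/\Lambda^2\le An/\omega^2$. Both bounds are uniform over partitions.

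Hence at least $n/4$ members of $\mathcal G_+$ lie in $o_P(n)$ cells. But the squared cell counts have sum $O_P(n)$, so by the Cauchy–Schwarz inequality these cells contain only $o_P(n)$ members. This contradiction proves the lemma. ∎

### B.2. Proof of Lemma 2

Put
$$D=n\sqrt d,\qquad\sigma^2=\min\{1,\,d^{3/4}/n\}.$$
Then $\Lambda=o(D)$. All bounds below are uniform in $\|g\|\le1$.

**Step (i): candidate pairs.** Call an ordered pair $(i,j)$ in $\mathcal G_+$ a *candidate* if
$$t_i\in[0,1/4],\quad\varepsilon_i\in[0,1],\quad\varepsilon_j-\varepsilon_i\in[\sigma/2,\sigma],\quad w_{ij}\in[D,2D].$$
On this box, the vector $(t_i,\varepsilon_i,\varepsilon_j-\varepsilon_i,w_{ij})$ has density
$$\phi(\varepsilon_i)\phi(\varepsilon_j)\frac{\varepsilon_j-\varepsilon_i}{w_{ij}^2}\asymp\frac{\sigma}{D^2}. \tag{10}$$
A pair is therefore a candidate with probability $\asymp\sigma^2/D$. Given the data of either member, this probability is at most $A\sigma^2/D$. The number $Z$ of candidates consequently satisfies
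$$\mu=\mathbb EZ\asymp\frac{n^2\sigma^2}{D}=\min\Big\{\frac n{\sqrt d},\,d^{1/4}\Big\}\to\infty,\qquad\operatorname{Var}Z\le A\Big(\mu+\frac{\mu^2}n\Big).$$
Hence $Z/\mu\to1$ in probability.

**Step (ii): a condition for being stranded.** Fix $(i,j)$ and run Algorithm 1 to completion on $\mathcal G_+\setminus\{i,j\}$. Let $\mathcal V$ be the set of fits of all blocks that occur in this reduced run, including the singletons. Then $|\mathcal V|\le n$, and $\mathcal V$ is independent of the data of $i$ and $j$.

Write $\gamma_i=T_g(t_i,y_i)$, and let
$$\gamma_{ij}=\alpha_++(\varepsilon_i-w_{ij}t_i,\ w_{ij})^\top$$
be the fit of the block $\{i,j\}$. A candidate has $|t_i-t_j|\le\sigma/D$, so for large $n$,
$$\|\gamma_i-\gamma_j\|\le\sigma+Ad\sigma/D\le2\sigma .$$
Call a candidate *good* if
$$\operatorname{dist}(\gamma_i,\mathcal V)>4\sigma\qquad\text{and}\qquad\operatorname{dist}(\gamma_{ij},\mathcal V)>\Lambda. \tag{11}$$

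Suppose a good candidate exists. Until $i$ or $j$ joins another subject outside the pair, the remaining blocks in the full run follow the reduced run. By the first condition in (11), $i$ and $j$ are closer to each other than to any of those blocks, so they first merge with each other. By the second condition, the next merge of $\{i,j\}$ occurs at a distance greater than $\Lambda$. It therefore suffices to find a good candidate.

**Step (iii): the first condition.** The map $(t,y)\mapsto T_g(t,y)$ has absolute Jacobian determinant $|y-z^\top g|/\|z\|^4$. On the candidate region, $y-z^\top g$ is positive and of order $d$, so the map is injective there. By (10), the conditional density of $\gamma_i$, given that $(i,j)$ is a candidate, is at most $A/d$.

The first condition in (11) thus fails with conditional probability at most
$$An\sigma^2/d\le Ad^{-1/4}\to0 .$$

**Step (iv): the second condition.** For fixed $\varepsilon_i$, the map $(t_i,w_{ij})\mapsto\gamma_{ij}$ is injective with absolute Jacobian determinant $w_{ij}\ge D$. By (10), the conditional density of $\gamma_{ij}$ is at most $A/D^2$.

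Only points of $\mathcal V$ whose second coordinate is at least $D/2$ can lie within $\Lambda$ of $\gamma_{ij}$. Let $V$ be their number. Given the other subjects, the second condition fails with conditional probability at most $AV\Lambda^2/D^2$.

If $d\le\sqrt n$, then $V\le n$ and $\Lambda\le2\omega^2\sqrt n$. The bound is at most $A\omega^4/d\to0$.

If $d>\sqrt n$, then $D>n^{5/4}$. W.h.p. the other members of $\mathcal G_+$ have errors bounded by $2L$, and no interval of length $n^{-9/8}$ contains more than ten of their covariates. Indeed, the latter statement fails with probability at most $n^{11}n^{-90/8}\to0$.

On this event, (4) shows that no singleton contributes to $V$. If a block $C$ has $s_C\ge D/2$, then by (6) at least half of its members satisfy $|z_l^\top\Delta_C|\le3L$. Their covariates lie in an interval of length $12L/D\le n^{-9/8}$, so $|C|\le20$.

Each such block contains a pair whose slope is at least $D/2$. The blocks containing a given pair are nested, so at most 20 of them have size at most 20. By (7), $V=O_P(n^2/D)$. Since $\Lambda\le2\omega^2d$,
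$$\frac{V\Lambda^2}{D^2}=O_P\Big(\frac{\omega^4\sqrt d}{n}\Big)=o_P(1).$$

In both cases, the probability that a pair is not good, given that it is a candidate, tends to zero. The expected number of candidates that are not good is therefore $o(\mu)$. Together with Step (i), this shows that a good candidate exists w.h.p. ∎

### B.3. Proof of Lemma 3

**Step (i): the initial graph.** The initial $\beta^{(0)}$ is the least squares estimate with a common intercept. The design matrix $X$ is independent of $\gamma^*+\varepsilon$, whose centered version has norm $O_P(\sqrt nL)$. Hence $\beta^{(0)}-\beta^*=O_P(L/\sqrt n)$ and
$$\max_i|\gamma_i^{(0)}-\gamma_i^*-\varepsilon_i|=O_P(L^2/\sqrt n). \tag{12}$$
Since $\max_i|\varepsilon_i|\le(1+o(1))L$, $\delta>2$ and $\kappa_0\le1$, no mixed pair is active w.h.p. Thus $\mathcal P_0$ is pure.

Fix $c'\in(c,1/2)$, put $h=n^{-c'}$, and divide the real line into cells $[lh,(l+1)h)$. By (12), w.h.p. any two members of one cluster whose errors lie in the same cell or in adjacent cells form an active pair. Chernoff bounds and a union bound give the following w.h.p., for every $k$.

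- **(C1)** Every cell whose expected number of errors from $\mathcal G_k$ is at least $\log^2n$ contains at least half that number.
- **(C2)** For every nonnegative multiple $t$ of $h$, at most $2N_ke^{-t^2/2}+\log^2n$ members of $\mathcal G_k$ have $|\varepsilon_i|\ge t$.

**Step (ii): cores and fringes.** Fix a small $\eta>0$. Taking $c'$ close to $c$ in (C1) shows that all members of $\mathcal G_k$ with $|\varepsilon_i|\le(\rho-\eta)L$ lie in one component. This is the core, and the components above and below it form the fringes. Since $\rho^2>1/2$, (C2) shows that all fringes together contain at most $\sqrt n$ subjects. As $\eta$ is arbitrary, the stated range of the fringe errors follows. For $c=0$, so does the statement about their mean.

Now let $c>0$, and take $\rho+2\eta<1$. The interval $[(\rho+\eta)L,\ (\rho+\eta)L+2\kappa_0]$ has expected count
$$n^{1-c-(\rho+\eta)^2+o(1)}\to0 .$$
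It is therefore empty w.h.p., and by (12) every member of $\mathcal G_k$ above it belongs to the upper fringe. There are $n^{1-(\rho+\eta)^2+o(1)}$ such members, of which only $n^{1-(\rho+2\eta)^2+o(1)}$ exceed $(\rho+2\eta)L$. So the fringe is nonempty, and its mean error is at most $(\rho+2\eta+o(1))L$. Lower fringes are symmetric. This proves (b).

**Step (iii): restricted fits.** Let $\mathcal P$ be a pure coarsening of $\mathcal P_0$, possibly $\mathcal P_0$ itself. Let $\Pi_{\mathcal P}$ and $\Pi_{\mathcal G}$ be the projections that average within the parts of the two partitions. Their difference is also an orthogonal projection.

Let $v$ be $\varepsilon$ or a column of $X$, so that $\max_i|v_i|\le2L$ w.h.p. Blocks without a core contain at most $\sqrt n$ subjects in total. For a block containing a core, the mean of $v$ differs from its mean over the true cluster by $O(L/\sqrt n)$. Hence
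$$\|(\Pi_{\mathcal P}-\Pi_{\mathcal G})v\|^2\le A\sqrt nL^2 .$$
By the Cauchy–Schwarz inequality, uniformly in $\mathcal P$,
$$X^\top(I-\Pi_{\mathcal P})X=n\{I_p+o(1)\},\qquad X^\top(I-\Pi_{\mathcal P})\varepsilon=O_P(\sqrt nL^2).$$
The restricted fit is therefore unique, and $\hat\beta-\beta^*=O_P(L^2/\sqrt n)$. This proves (c).

In particular, the residuals $r_i$ of the restricted fit for $\mathcal P_0$ satisfy $|r_i|\le3L$ w.h.p. Also $F(\mathcal P_0)\le\frac12\sum_i\varepsilon_i^2\le n$ w.h.p. Since $n\lambda_0^2\to\infty$, the inequality required in Theorem 1 holds.

**Step (iv): a cut inequality.** Let $C\subset\mathcal G_k$ be a component and $B$ a nonempty proper subset of $C$. Let $e(B)$ be the number of initially active pairs between $B$ and $C\setminus B$. We claim that
$$\Big|\sum_{i\in B}r_i\Big|<n\lambda_0\,e(B). \tag{13}$$
Put $m=\min\{|B|,|C\setminus B|\}$. Since the residuals sum to zero over $C$, the left side is at most $3Lm$.

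If $m<11h^{-1}\log^2n$, then $3Lm\le n^{c'+o(1)}<n\lambda_0$. Connectivity gives $e(B)\ge1$, so (13) holds.

Otherwise, let $t$ be the smallest positive multiple of $h$ with $N_ke^{-t^2/2}\le m/4$. By (C2), fewer than $m$ members of $\mathcal G_k$ have errors outside $(-t,t)$. Thus both $B$ and $C\setminus B$ have a member with error in this interval.

By the minimality of $t$, each cell in $[-t,t)$ has expected count at least
$$N_kh\phi(t)\ge\frac{mh\,e^{-th}}{4\sqrt{2\pi}}\ge\frac{mh}{11}.$$
By (C1), each contains at least $mh/22$ members. All these members are connected and so belong to $C$. Some two adjacent cells together contain members of both $B$ and $C\setminus B$, and their members form a clique. Therefore
$$e(B)\ge mh/22-1\ge mh/44 .$$
Since $n\lambda_0h=n^{1-c-c'+o(1)}\gg L$, (13) follows.

**Step (v): complete fusion.** By convexity and the normal equations, every $(\beta,\gamma)$ satisfies $\sum_if_i(\theta_i)\ge F(\mathcal P_0)-\sum_ir_i\gamma_i$. Let $S$ be the initial active set and put $B_{C,u}=\{i\in C:\gamma_i>u\}$. Integrating over level sets gives
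$$nQ_{\lambda_0,S}(\beta,\gamma)-F(\mathcal P_0)\ge\sum_{C\in\mathcal P_0}\int_{\mathbb R}\Big\{n\lambda_0\,e(B_{C,u})-\sum_{i\in B_{C,u}}r_i\Big\}\,du .$$
The integrand is zero when $B_{C,u}$ is empty or equals $C$, and is positive otherwise by (13). Hence every minimizer is constant on each component and equals the restricted fit. This proves (a). ∎

### B.4. Proof of Lemma 4

W.h.p., the upper fringe of $\mathcal G_k$ is empty exactly when no gap between consecutive initial values in the upper half of the cluster exceeds $\kappa_0$. By (12), these gaps differ from the corresponding gaps between the ordered errors by $o_P(1/L)$, uniformly.

We use the classical limit for extreme Gaussian spacings (Weissman 1978). For fixed $r$, the top $r$ spacings, multiplied by $L$, converge jointly to $(E_j/j)_{j\le r}$, where the $E_j$ are independent standard exponential variables. The upper and lower extremes of a sample are asymptotically independent, and different clusters have independent errors.

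Let $0<\nu<\infty$. The top $r$ gaps are all at most $\kappa_0$ with limiting probability $\prod_{j\le r}(1-e^{-j\nu})$. It remains to show that the other gaps can be neglected as $r\to\infty$.

Let $b\sim L$ be the positive solution of $N_k\phi(b)=b$, and fix $u>0$. Cover $[0,\,b-u/b]$ by consecutive intervals of length $\nu/(3L)$, indexed by $l=0,1,\dots$ from the right. For $0\le t\le b$, we have $\phi(t)/\phi(b)\ge e^{b(b-t)/2}$. So for large $n$, interval $l$ has expected count at least $(\nu/4)e^{u/2+l\nu/8}$. The probability that some interval is empty is at most
$$\sum_{l\ge0}\exp\{-(\nu/4)e^{u/2+l\nu/8}\},$$
which tends to zero as $u\to\infty$.

If all these intervals are occupied, every gap between errors in the covered region is at most $2\nu/(3L)$. For fixed $u$, the number of errors above $b-u/b$ is bounded in probability. Letting first $r$ and then $u$ tend to infinity gives the limit $\Psi(\nu)$, jointly and independently for all $2K$ fringes.

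The event that all gaps are at most $\kappa_0$ is monotone in $\kappa_0$. The cases $\nu=0$ and $\nu=\infty$ therefore follow by comparison with finite positive $\nu$. ∎
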